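\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf The Smallest Attainable Bias in Logistic Regression with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question for any bias reduction method is how small the bias can be made. Guerrier et al.\ (2020) state that the iterative bootstrap removes it entirely once the sample size $n$ is large enough, and their main example is the logistic regression with Gaussian covariates. No estimator has this property in that model, and we determine what can be achieved instead. We condition on an $n\times p$ standard Gaussian design and let the coefficients range over a ball of fixed radius. Our results hold with probability tending to one over the design. If $p^2\log n=o(n)$, the smallest worst-case bias among estimators with mean squared error at most one lies between $\exp(-Cn^2/p)$ and $\exp(-cn^2/p)$, and an asymptotically efficient estimator attains the upper bound. In the same regime, for estimators confined to a fixed larger ball, the optimal exponent is only of order $n$. More generally, if $p\le n^{1-\varepsilon}$ and the second moment is limited to $e^v$, with $v\ge 2n$ at most polynomial in $n$, the optimal exponent is of order $vn/p$. The upper bounds are existence results and do not provide a practical algorithm.
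\end{abstract}

\section{Introduction}

The Maximum Likelihood Estimator (MLE) of the logistic regression is biased in finite samples, noticeably so when the number of covariates $p$ is large. The bias can be reduced by adjusting the score (Firth, 1993; Kosmidis and Firth, 2009), by the jackknife (see for example Lin et al., 2024), or by simulation, as in the iterative bootstrap of Kuk (1995). The usual guarantees for such methods are polynomial in the sample size $n$. Guerrier et al.\ (2020) make a much stronger claim for the limit of the iterative bootstrap, which they call the Optimally Bias REduced Estimator (OBREE). Their Theorem~1 states that its bias is $\mathcal{O}(0)$, that is, exactly zero for all large $n$. For binary responses, a classical argument recalled in Section~\ref{sec:app} rules this out. However, that argument does not say how close to zero one can get, nor at what cost in variance.

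The purpose of this paper is to answer these questions for the type of design used in their simulations, namely independent Gaussian covariates that are held fixed. Let $\Theta$ be a centred ball of fixed radius and suppose that $p^2\log n=o(n)$. We show that, with probability tending to one over the design,
\begin{equation}\label{eq:main}
\exp\left(-C\frac{n^2}{p}\right)\le \inf_{\hat\theta}\,\sup_{\theta\in\Theta}\big\|\E_\theta[\hat\theta]-\theta\big\|\le\exp\left(-c\frac{n^2}{p}\right),
\end{equation}
where the infimum is over all estimators with mean squared error at most one on $\Theta$. The upper bound is attained without loss of asymptotic efficiency. The rate may be unexpected, since each of the $2^n$ response vectors has probability at least $e^{-Cn}$. The optimal bias is thus far smaller than the probability of any single sample.

The following heuristic explains the exponent. Write $S(y)=\sum_iy_ix_i$ for the sufficient statistic, with responses coded as $\pm1$. Expanding in $\theta$ shows that unbiasedness is equivalent to
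\begin{equation}\label{eq:parts}
\sum_y\hat\theta(y)\,Q\{S(y)\}=\sum_y\nabla Q\{S(y)\}
\end{equation}
for all polynomials $Q$. If \eqref{eq:parts} holds up to degree $k\gg n$, the bias is roughly $(n/k)^k$. Now, the points $S(y)$ fill their convex hull very finely, except in a boundary layer of relative thickness $(p\log n/n)^2$. Across this layer, a polynomial of degree $k$ can grow by a factor $\exp(kp\log n/n)$, and $\hat\theta$ must take values of this size to satisfy \eqref{eq:parts}. A bounded variance allows values that are exponentially large in $n$ on exponentially unlikely samples. This gives $k\asymp n^2/(p\log n)$, and hence \eqref{eq:main}.

Doss and Sethuraman (1989) showed that, when no unbiased estimator exists, the variance must diverge as the bias tends to zero (see also Liu and Brown, 1993; Derumigny and Schmidt-Hieber, 2023). We obtain the order of the exponent in this trade-off when $p\le n^{1-\varepsilon}$. For binomial data, bias reduction is a problem of polynomial approximation (Jiao and Han, 2020), and Beyhum et al.\ (2026) obtain a bias that is exponentially small in the panel length for average effects in nonlinear panels. High-order corrections in increasing dimension are studied by Koltchinskii (2022) and Chang and Kuchibhotla (2026). Zhang et al.\ (2022) revisit the estimator of Guerrier et al.\ (2020) and obtain polynomial bias orders, with exact unbiasedness when the initial bias is linear in $\theta$. To our knowledge, neither side of \eqref{eq:main} was previously known, even for $p=1$.

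Section~\ref{sec:setup} describes the model and our assumptions. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:app} draws their consequences for simulation-based estimators. All proofs are collected in the appendices.

\section{Mathematical Setup}\label{sec:setup}

Let $x_1,\dots,x_n\in\R^p$ be the covariates and let $Y\in\{-1,1\}^n$ have distribution
\begin{equation*}
\Pr{}_\theta(Y=y)=\frac{e^{\theta\cdot S(y)}}{Z(\theta)},\qquad S(y):=\sum_{i=1}^ny_ix_i,\qquad Z(\theta):=\prod_{i=1}^n2\cosh(\theta\cdot x_i).
\end{equation*}
This is the logistic regression with coefficient vector $2\theta$. With $\omega_i(\theta):=\cosh^{-2}(\theta\cdot x_i)$, the mean of $S=S(Y)$ and the Fisher information are
\begin{equation*}
\mu(\theta):=\sum_{i=1}^n\tanh(\theta\cdot x_i)\,x_i,\qquad J(\theta):=\sum_{i=1}^n\omega_i(\theta)\,x_ix_i^T.
\end{equation*}
We write $\|\cdot\|$ for the Euclidean norm and $B(s,r)$ for the closed ball with centre $s$ and radius $r$. An estimator may depend on the responses, the covariates, the set $\Theta$ and any random numbers independent of the data. The expectation $\E_\theta$ is always conditional on the covariates.

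\begin{Assumption}\label{as:A}
The covariates are independent draws from $\mathcal{N}(0,I_p)$, and $\Theta=B(0,\gamma)$ for a fixed $\gamma>0$.
\end{Assumption}

Assumption~\ref{as:A} keeps a typical log-odds of constant order as $p$ grows. Up to scaling, this is the design of the balanced logistic regression experiment of Guerrier et al.\ (2020). In particular, there is no intercept.

\begin{Assumption}\label{as:B}
There is a fixed $\varepsilon\in(0,1)$ such that $1\le p\le n^{1-\varepsilon}$.
\end{Assumption}

Assumption~\ref{as:B} includes fixed $p$ but excludes the case where $p$ is proportional to $n$. It suffices for all our lower bounds. To combine optimal bias with efficiency, we need a stronger condition.

\begin{Assumption}\label{as:C}
The dimension satisfies $p^2\log n=o(n)$.
\end{Assumption}

Conditions of this form are standard for the asymptotic normality of the MLE itself (see for example He and Shao, 2000). Assumption~\ref{as:C} implies Assumption~\ref{as:B} with $\varepsilon=1/2$ for large $n$.

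In what follows, ``with high probability'' means with probability tending to one over the covariates. The positive constants $c$ and $C$ may change from line to line. They depend only on $\gamma$, $\varepsilon$ and the fixed numbers $L$ and $M$ introduced below.

\section{Main Results}\label{sec:main}

Our first result is a lower bound on the bias of a single coefficient. It holds at most parameter values, and not only in the worst case.

\begin{Theorem}\label{thm:lower}
Fix $L\ge2$. Under Assumptions~\ref{as:A} and~\ref{as:B}, the following holds with high probability. For every $v\in[n,n^L]$ and every estimator with $\E_0[\hat\theta_1^2]\le e^v$,
\begin{equation*}
\big|\E_\theta[\hat\theta_1]-\theta_1\big|>\exp\left(-C\frac{vn}{p}\right)
\end{equation*}
for all $\theta\in\Theta$ outside a set of volume at most $n^{-L}\operatorname{vol}(\Theta)$.
\end{Theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The moment condition is imposed at one parameter value only and allows an exponentially large variance. The next result shows that the exponent has the right order in each of $v$, $n$ and $p$.

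\begin{Theorem}\label{thm:upper}
Fix $L\ge2$. Under Assumptions~\ref{as:A} and~\ref{as:B}, with high probability there is, for every $v\in[2n,n^L]$, an estimator such that $\|\hat\theta\|^2\le e^v$ and
\begin{equation*}
\sup_{\theta\in\Theta}\big\|\E_\theta[\hat\theta]-\theta\big\|\le\exp\left(-c\frac{vn}{p}\right).
\end{equation*}
\end{Theorem}

The proof, in Appendix~\ref{app:upper}, rests on a covering property of the points $S(y)$. Related results for targets near the origin are known from the random subset sum and discrepancy problems (Lueker, 1998; Turner et al., 2020; Becchetti et al., 2022). Here the covering must extend almost to the boundary of the convex hull, since the thickness of the uncovered layer determines the exponent.

The estimator of Theorem~\ref{thm:upper} may have a very large variance. Under Assumption~\ref{as:C}, this variance can be brought down to the Cram\'er--Rao bound while the exponent remains of order $n^2/p$.

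\begin{Theorem}\label{thm:eff}
Under Assumptions~\ref{as:A} and~\ref{as:C}, with high probability there is an estimator such that
\begin{equation*}
\sup_{\theta\in\Theta}\big\|\E_\theta[\hat\theta]-\theta\big\|\le\exp\left(-c\frac{n^2}{p}\right)
\end{equation*}
and
\begin{equation}\label{eq:linear}
\sup_{\theta\in\Theta}\E_\theta\big\|\hat\theta-\theta-J(\theta)^{-1}\{S-\mu(\theta)\}\big\|^2\le C\,\frac{p^2}{n^2}.
\end{equation}
In particular, for any sequences of $\theta\in\Theta$ and unit vectors $u$, the ratio $u\cdot(\hat\theta-\theta)/\{u^TJ(\theta)^{-1}u\}^{1/2}$ is asymptotically standard normal and its second moment tends to one.
\end{Theorem}

Theorem~\ref{thm:eff} is proved in Appendix~\ref{app:eff}. Its estimator has mean squared error $\mathcal{O}(p/n)$, so that \eqref{eq:main} follows by taking $v=n$ in Theorem~\ref{thm:lower}. It lies within $\mathcal{O}(p/n)$ of the MLE, except on a set of samples of exponentially small probability.

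Both upper bounds are obtained from a linear program with $2^n$ unknowns per coordinate, and are therefore benchmarks rather than practical proposals. We have not matched the constants $c$ and $C$. We also do not know whether efficiency remains compatible with the exponent $n^2/p$ under Assumption~\ref{as:B} alone.

\section{Application to Simulation-Based Estimators}\label{sec:app}

We first recall why the bias cannot be $\mathcal{O}(0)$. After averaging an estimator over its random numbers, we can write
\begin{equation}\label{eq:F}
F(\theta):=Z(\theta)\big(\E_\theta[\hat\theta_1]-\theta_1\big)=\sum_y\big\{\hat\theta_1(y)-\theta_1\big\}e^{\theta\cdot S(y)}.
\end{equation}
The functions $e^{\theta\cdot s}$ and $\theta_1e^{\theta\cdot s}$, taken over distinct $s$, are linearly independent. Hence $F$ is a nonzero analytic function, and for every $n$ the bias vanishes only on a Lebesgue null set. The conclusion of Theorem~1 of Guerrier et al.\ (2020) therefore fails in this model, however the OBREE is defined when its estimating equation has no unique root. One invalid step in their proof assigns to the root mean squared error the order of the mean error.

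The OBREE is, by definition, confined to a compact parameter space. The next result shows that this restriction has a cost even when the true parameter stays away from the boundary.

\begin{Proposition}\label{prop:bounded}
Fix $M>\gamma$. Under Assumptions~\ref{as:A} and~\ref{as:B}, with high probability every estimator with values in $B(0,M)$ satisfies
\begin{equation*}
\sup_{\theta\in\Theta}\big\|\E_\theta[\hat\theta]-\theta\big\|\ge e^{-Cn}.
\end{equation*}
Under Assumptions~\ref{as:A} and~\ref{as:C}, with high probability some estimator with values in $B(0,M)$ satisfies \eqref{eq:linear} and has bias at most $e^{-cn}$ on $\Theta$.
\end{Proposition}

The proof is in Appendix~\ref{app:bounded}. Thus, whatever the initial estimator and the number of simulated samples, an OBREE on a fixed ball cannot reach the rate \eqref{eq:main}. These lower bounds are far below Monte Carlo error, so they do not conflict with the good numerical performance reported for the method.

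The design also matters. Suppose that the observations form $p$ groups of size $n/p$, each with its own log-odds. The expectation of any estimator is then a polynomial of degree at most $n/p$ in each success probability. Since the logit is not entire, Bernstein's theorem on polynomial approximation shows that the bias cannot decay faster than geometrically in $n/p$. Gaussian covariates multiply this exponent by $n$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with some facts used in all the appendices, where $n$ is always taken large enough. By Jensen's inequality, it suffices to prove the lower bounds for estimators that are functions of $y$ given the design.

With high probability, every unit vector $u$ satisfies
\begin{equation}\label{eq:design}
\sum_i(u\cdot x_i)^2\le4n,\qquad\sum_i|u\cdot x_i|\ge\frac n2,\qquad\sum_i(u\cdot x_i)^4\le C(n+p^2).
\end{equation}
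The first and third bounds follow from Gaussian concentration and Chevet's inequality (Gordon, 1985). The latter gives $\E\sup_u\|Xu\|_q\le\E\|g\|_q+\sqrt p$ for $q\ge2$, where $X$ is the design matrix and $g\sim\mathcal{N}(0,I_n)$. The second sum exceeds $0.7n$ on a $0.1$-net of the sphere by concentration, and it is $2n$-Lipschitz in $u$. It is also the support function of $\cZ:=\operatorname{conv}\{S(y)\}$, so that
\begin{equation*}
B(0,n/2)\subset\cZ\subset B(0,2n).
\end{equation*}

Let $Q$ be a polynomial of degree at most $k$, and let $K$ be a convex body containing a ball of radius $r$. Markov's inequality in several variables (Wilhelmsen, 1974) gives
\begin{equation}\label{eq:markov}
\sup_K\|\nabla Q\|\le\frac{2k^2}{r}\sup_K|Q|.
\end{equation}
If $K=-K$, the extremal property of the Chebyshev polynomial $T_k$, applied on lines through the origin, gives for $a>0$
\begin{equation}\label{eq:cheb}
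\sup_{(1+a)K}|Q|\le T_k(1+a)\sup_K|Q|\le e^{k\sqrt{2a}}\sup_K|Q|.
\end{equation}
Finally, let $f$ be a smooth real function on a compact interval $I$, and let $E\subset I$ be closed with measure at least $\delta|I|$. For every integer $D\ge2$,
\begin{equation}\label{eq:remez}
\sup_I|f|\le\left(\frac{2e}{\delta}\right)^D\sup_E|f|+\frac{|I|^D}{D!}\sup_I|f^{(D)}|.
\end{equation}
Indeed, $E$ contains $D$ nodes spaced at least $\delta|I|/(D-1)$ apart. The absolute values of their Lagrange polynomials sum to at most $\{2(D-1)/\delta\}^{D-1}/(D-1)!$ on $I$, and the second term is the interpolation remainder.

The main step is to construct a polynomial for which \eqref{eq:parts} fails badly. We interpolate exactly on the samples near a vertex of $\cZ$ and damp all the others with a Chebyshev polynomial. The use of such polynomials is familiar from functional estimation (see for example Wu and Yang, 2019).

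\begin{Lemma}\label{lem:test}
Let $y^\circ_i:=\operatorname{sign}(x_{i1})$. With high probability, for every $v\in[n,n^L]$ there are an integer $k\asymp vn/(p\log n)$ and a polynomial $Q$ of degree at most $k$ such that $|Q|\le1$ on $B(0,1)$, $Q\{S(y^\circ)\}=0$, $\partial_1Q\{S(y^\circ)\}=1$, and
\begin{equation*}
|Q\{S(y)\}|+|\partial_1Q\{S(y)\}|\le e^{-7v}\qquad\text{for all }y\ne y^\circ.
\end{equation*}
\end{Lemma}

\begin{proof}
Set $a:=\varepsilon/20$, $\lambda:=ap\log n$ and $t_0:=\lambda^2/(8n)$, so that $t_0=o(n)$. Define $\ell(s):=S_1(y^\circ)-s_1$. Then
\begin{equation*}
\ell\{S(y)\}=2\sum_{i:\,y_i\ne y_i^\circ}|x_{i1}|\in[0,4n].
\end{equation*}
The set $\cC:=\{y:\ell\{S(y)\}\le t_0\}$ depends only on the first column of the design. With $z:=\{n/(2t_0)\}^{1/2}$,
\begin{equation*}
\E|\cC|\le e^{zt_0}\big(1+\E e^{-2z|x_{11}|}\big)^n\le\exp\Big(zt_0+\frac n{2z}\Big)=e^{\lambda/2}.
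\end{equation*}
Hence $|\cC|\le e^\lambda=n^{ap}$ with high probability. If $y\in\cC$ differs from $y^\circ$ in $j$ places, undoing any of these changes keeps it in $\cC$, so $2^j\le e^\lambda$. Two members of $\cC$ are therefore at Hamming distance at most $3\lambda\le p\log n$.

We claim that there is a polynomial $P$ of degree at most $n$ that equals $1$ at $S(y^\circ)$, vanishes at $S(y)$ for all other $y\in\cC$, and is bounded by $e^n$ on $B(0,2n)$.

If $p=1$, take the product of $1-\ell(s)/\ell\{S(y)\}$ over $y\in\cC\setminus\{y^\circ\}$. There are at most $n^a$ factors. Each is bounded by $5n^3$, because $\min_i|x_{i1}|\ge n^{-2}$ with high probability.

If $p\ge2$, let $s^\perp$ denote the last $p-1$ coordinates of $s$. Condition on the first column and take $y,y'\in\cC$ at Hamming distance $j\ge1$. Then $\|S(y)^\perp-S(y')^\perp\|^2/(4j)$ has a $\chi^2_{p-1}$ distribution, and
\begin{equation*}
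\Pr\big(\chi^2_{p-1}<pn^{-12a}\big)\le(2en^{-12a})^{p/4},\qquad\Pr\big(\chi^2_{p-1}>p\log n\big)\le2^{p/2}n^{-p/4}.
\end{equation*}
A union bound over at most $n^{2ap}$ pairs shows that, with high probability, all of them satisfy
\begin{equation*}
4jpn^{-12a}\le\|S(y)^\perp-S(y')^\perp\|^2\le(2p\log n)^2.
\end{equation*}
Let $d:=\lceil2pn^{12a}\log^3n\rceil=o(n/\log n)$ and
\begin{equation*}
P_y(s):=\left\{1-\frac{\|s^\perp-S(y)^\perp\|^2}{(2p\log n)^2}\right\}^d.
\end{equation*}
Then $0\le P_y\{S(y')\}\le n^{-2j}$. The symmetric matrix $[P_y\{S(y')\}]_{y,y'\in\cC}$ has unit diagonal, and its off-diagonal row sums are at most $\sum_{j\ge1}n^jn^{-2j}\le1/2$. The interpolation conditions are thus met by some $P=\sum_{y\in\cC}c_yP_y$ with $\sum|c_y|\le2$. On $B(0,2n)$ we have $|P|\le2(16n^2)^d\le e^n$, which proves the claim.

Now set $q:=\lceil40vn/\lambda\rceil$ and
\begin{equation*}
U(s):=T_q\left(\frac{4n+t_0-2\ell(s)}{4n-t_0}\right)\Big/\,T_q\left(\frac{4n+t_0}{4n-t_0}\right).
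\end{equation*}
We have $T_q(1+x)\ge e^{q\sqrt x}/2$ for $0\le x\le1$, and $2t_0/(4n-t_0)\ge\{\lambda/(4n)\}^2$. The denominator is therefore at least $e^{10v}/2$. On the slab $t_0\le\ell\le4n$, this gives $|U|\le2e^{-10v}$ and $|\partial_1U|\le2q^2e^{-10v}$.

Take $Q:=-\ell P^2U$ and $k:=q+2n+1$. The values at $S(y^\circ)$ are as required, and $Q$ has a double zero at $S(y)$ for every other $y\in\cC$. The remaining points $S(y)$ and the ball $B(0,1)$ lie in the slab and in $B(0,2n)$. There, using \eqref{eq:markov} to bound $\partial_1P$, we get $|Q|+|\partial_1Q|\le n^Ce^{2n-10v}\le e^{-7v}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The moment condition gives $|\hat\theta_1(y)|\le2^{n/2}e^{v/2}\le e^v$ for every $y$. With $F$ as in \eqref{eq:F} and $Q$ as in Lemma~\ref{lem:test},
\begin{equation*}
|Q(\partial)F(0)|=\Big|\sum_y\big[\hat\theta_1(y)Q\{S(y)\}-\partial_1Q\{S(y)\}\big]\Big|\ge1-2^ne^{-6v}\ge\frac12.
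\end{equation*}
Let $D:=bk$ for a constant integer $b\ge2$ to be chosen, so that $D\le n^{L+2}$. Let $F_D$ be the Taylor polynomial of $F$ at $0$ of degree $D-1$. The polynomial $Q$ has at most $(p+1)^k$ coefficients, and iterating \eqref{eq:markov} bounds each by $(2k^2)^k$. In the same way, $|\partial^\alpha F_D(0)|\le(2D^2/\gamma)^{|\alpha|}\sup_\Theta|F_D|$. Therefore
\begin{equation*}
\tfrac12\le|Q(\partial)F_D(0)|\le n^{C_1k}\sup_\Theta|F_D|,
\end{equation*}
where $C_1$ does not depend on $b$.

Since $\|S(y)\|\le2n$, the directional derivatives of $F$ of order $D$ are at most $e^{Cv}(4n)^D$ on $\Theta$. The error $|F-F_D|$ on $\Theta$, and the last term of \eqref{eq:remez} on any segment in $\Theta$, are thus at most
\begin{equation*}
e^{Cv}(8e\gamma n/D)^D\le n^{-\varepsilon D/2}.
\end{equation*}
Here we used $D/n\ge cn^\varepsilon/\log n$ and $v=o(D)$. Choose $b$ with $\varepsilon b/2\ge C_1+1$. Then $|F(\theta^*)|\ge n^{-C_1k}/3$ for some $\theta^*\in\Theta$.

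We conclude with the argument of Brudnyi and Ganzburg (1973). Let $E\subset\Theta$ be closed with $\operatorname{vol}(E)>n^{-L}\operatorname{vol}(\Theta)$. Integration in polar coordinates around $\theta^*$ gives a segment from $\theta^*$ to the boundary of $\Theta$ of which $E$ occupies a fraction at least $n^{-L}/p$. On this segment, \eqref{eq:remez} yields
\begin{equation*}
\sup_E|F|\ge\tfrac14\,n^{-C_1k}(2en^{L+1})^{-D}\ge n^{-Ck}.
\end{equation*}
As $Z\le e^{Cn}$ on $\Theta$ and $k\log n\asymp vn/p$, the bias exceeds $\exp(-Cvn/p)$ in absolute value somewhere on $E$. The closed set on which it does not must therefore have volume at most $n^{-L}\operatorname{vol}(\Theta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show that the points $S(y)$ control polynomials of high degree, and then obtain the estimator by duality. As in work on random discrepancy (Hoberg and Rothvoss, 2019), we study these points through a characteristic function. From now on, $G\sim\mathcal{N}(0,I_p)$ is independent of everything else.

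\begin{Lemma}\label{lem:fourier}
Fix $\theta=ru$ with $r\ge0$ and $\|u\|=1$. Put $\bar r:=\max(r,1)$, $m:=n/\bar r$ and $z_i:=x_i+(\bar r-1)(u\cdot x_i)u$. If $\tau\ge n$ and $m\ge Cp\log\tau$, then with probability at least $1-2e^{-cm}$:
\begin{enumerate}
\item[(i)] $\sum_i\omega_i(\theta)\|z_i\|^2\le Cpm$;
\item[(ii)] for every $t$ with $1/n\le\|t\|\le\tau$, at least $cm$ indices satisfy both $|\theta\cdot x_i|\le1$ and $|\sin(t\cdot z_i)|\ge c\min(1,\|t\|)$.
\end{enumerate}
The constants are absolute.
\end{Lemma}

\begin{proof}
Let $a_i:=\bar r\,u\cdot x_i$, whose density is at most $1/\bar r$. Integrating out the components of $x_i$ orthogonal to $u$ gives
\begin{equation*}
\E\exp\{\omega_i\|z_i\|^2/(4p)\}\le\E\exp\{\omega_i(a_i^2/4+1/2)\}\le1+C/\bar r.
\end{equation*}
For $r\le1$, the last step uses $\omega_i\le1$. For $r>1$, it uses the integrability of $\exp\{(a^2/4+1/2)\cosh^{-2}a\}-1$ over $\R$. Chernoff's bound gives (i).

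For (ii), first fix $t$. The event $|a_i|\le1$ implies $|\theta\cdot x_i|\le1$ and has probability at least $c/\bar r$. Conditionally on it, $\E\|z_i\|^2\le p$, and $\xi:=t\cdot z_i/\|t\|$ has second moment at most $1$ and density at most $\sqrt2$. The set of $\xi\in[-2,2]$ with $|\sin(\|t\|\xi)|<c'\min(1,\|t\|)$ has length $\mathcal{O}(c')$. For small $c'$, we thus have
\begin{equation*}
\|z_i\|\le2\sqrt p\quad\text{and}\quad|\sin(t\cdot z_i)|\ge c'\min(1,\|t\|)
\end{equation*}
with conditional probability at least $1/4$. By Chernoff's bound, at least $cm$ indices have all these properties, except with probability $e^{-cm}$. Take a union bound over an $n^{-2}$-net of the admissible $t$, which has at most $\tau^{4p}$ points. Passing to the net changes the relevant sines by at most $2\sqrt p\,n^{-2}=o(1/n)$.
\end{proof}

\begin{Lemma}\label{lem:cover}
Fix $L\ge2$ and let $\rho:=n^{-2L}$. Under Assumptions~\ref{as:A} and~\ref{as:B}, there is $\eta\asymp(p\log n/n)^2$ such that, with high probability, every point of $(1-\eta)\cZ$ is within distance $\rho$ of some $S(y)$.
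\end{Lemma}

\begin{proof}
Let $R:=n/(C_0p\log n)$, where $C_0$ is a large constant. We first cover $\mu\{B(0,R)\}$, and then show that this set contains $(1-\eta)\cZ$.

Fix $\theta\in B(0,R)$, so that $m\ge C_0p\log n$. Set $\sigma:=\rho/n$ and $\tau:=n/\sigma$, and work on the event of Lemma~\ref{lem:fourier}. The vector $W:=\sum_i(Y_i-\E_\theta Y_i)z_i$ satisfies $\|W\|\ge\|S-\mu(\theta)\|$ and $\E_\theta\|W\|^2\le Cpm$. For $\|t\|\le\tau$, its characteristic function satisfies
\begin{equation}\label{eq:cf}
|\psi(t)|=\prod_i\{1-\omega_i\sin^2(t\cdot z_i)\}^{1/2}\le C\exp\{-cm\min(1,\|t\|^2)\}.
\end{equation}
Let $f$ be the density of $W+\sigma G$, and let $f_0$ be the real function obtained by restricting its Fourier inversion integral to $\|t\|\le1$. For $C_0$ large, every integer $D\ge1$ and every unit vector $u'$,
\begin{gather*}
|f-f_0|\le\sigma^{-p}\{Ce^{-cm}+\Pr(\|G\|>n)\}\le e^{-cm/2},\\
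|\partial_{u'}^Df_0|\le C\int|u'\cdot t|^De^{-cm\|t\|^2}dt\le(C/m)^{p/2}(CD/m)^{D/2}.
\end{gather*}
A centred ball of radius $r_1:=C\sqrt{pm}$ carries at least half the mass of $f$ and has volume at most $(Cm)^{p/2}$. It therefore contains a point $w$ with $f(w)\ge(c/m)^{p/2}$.

Suppose that $\|W\|>\rho/2$ for every value of $Y$. Then $f\le\sigma^{-p}e^{-n^2/32}\le e^{-cm/2}$ on $B(0,\rho/4)$. Apply \eqref{eq:remez} to $f_0$ on a segment of length $r_1$ that starts at $0$ and contains $w$. Take for $E$ its initial part of length $\rho/4$, and take $D=bp$ for an integer $b$. This gives
\begin{equation*}
(c/m)^{p/2}\le3e^{-cm/2}(8er_1/\rho)^{bp}+(C/m)^{p/2}(C/b)^{bp/2}.
\end{equation*}
For a large constant $b$, the second term is at most half the left side. The first term is at most $n^{Cbp-cC_0p/2}$, so a large $C_0$ yields a contradiction. Hence some $S(y)$ lies within $\rho/2$ of $\mu(\theta)$.

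The map $\mu$ is $4n$-Lipschitz. A union bound over a $\rho/(8n)$-net of $B(0,R)$, which has at most $n^{Cp}$ points, now shows for $C_0$ large that all of $\mu\{B(0,R)\}$ is covered within distance $\rho$.

Next, the function $\zeta(a):=|a|(1-\tanh|a|)$ is bounded, Lipschitz and integrable. For a unit vector $u$, we thus have $\E\exp\{\zeta(Ru\cdot x_i)\}\le1+C/R$, and so $\sum_i\zeta(Ru\cdot x_i)\le Cn/R$ except with probability $e^{-n/R}=n^{-C_0p}$. An $n^{-2}$-net makes this bound uniform in $u$. For $r>R$, it follows from \eqref{eq:design} that
\begin{equation*}
u\cdot\mu(ru)\ge\sum_i|u\cdot x_i|-\frac{Cn}{R^2}>(1-\eta)\sum_i|u\cdot x_i|,\qquad\eta:=\frac{3C}{R^2}.
\end{equation*}
Thus $\mu(ru)\notin(1-\eta)\cZ$. As in any minimal exponential family with finite support, $\mu$ maps $\R^p$ onto the interior of $\cZ$. Hence $(1-\eta)\cZ\subset\mu\{B(0,R)\}$.
\end{proof}

\begin{Lemma}\label{lem:norming}
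Fix $L\ge2$. Under Assumptions~\ref{as:A} and~\ref{as:B}, there is a constant $C_*\ge1$ such that, with high probability, every polynomial $Q$ of degree at most $k\le n^L$ satisfies
\begin{equation*}
\sup_{\cZ+B(0,1/n)}|Q|\le2\exp\left(C_*\frac{kp\log n}{n}\right)\max_y|Q\{S(y)\}|.
\end{equation*}
\end{Lemma}

\begin{proof}
Let $K:=(1-\eta)\cZ\supset B(0,n/4)$ and $N:=\sup_K|Q|$. The body $(1+4\rho/n)K$ contains $K+B(0,\rho)$. On it, $|Q|\le2N$ by \eqref{eq:cheb} and $\|\nabla Q\|\le16k^2N/n$ by \eqref{eq:markov}. Since $\rho k^2\le1$, Lemma~\ref{lem:cover} gives $N\le\max_y|Q\{S(y)\}|+16N/n$. Finally, $(1+3\eta)K\supset(1+\eta)\cZ\supset\cZ+B(0,1/n)$, and a second use of \eqref{eq:cheb} gives the result.
\end{proof}

The next lemma uses the duality approach to unbiased estimation that goes back to Barankin (1949).

\begin{Lemma}\label{lem:dual}
Let $k\ge2\gamma n$. Suppose that $g(y)\in\R^p$ and $w(y)\ge0$ satisfy
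\begin{equation}\label{eq:dual}
\Big|\sum_y\big[\partial_jQ\{S(y)\}-g_j(y)Q\{S(y)\}\big]\Big|\le\sum_yw(y)\,|Q\{S(y)\}|
\end{equation}
for all $j$ and all $Q$ of degree at most $k$. Then there is an estimator with $|\hat\theta_j-g_j|\le w$ for all $j$ and
\begin{equation*}
\sup_{\theta\in\Theta}\big\|\E_\theta[\hat\theta]-\theta\big\|\le\big(\max_y\|\hat\theta(y)\|+\gamma\big)\,e^{2\gamma n}(2e\gamma n/k)^k.
\end{equation*}
\end{Lemma}

\begin{proof}
By \eqref{eq:dual}, the sum on its left is a well-defined linear functional of the vector $[Q\{S(y)\}]_y$, dominated by a weighted $\ell_1$ seminorm. By the Hahn--Banach theorem, it equals $\sum_yd_j(y)Q\{S(y)\}$ for some $d_j$ with $|d_j|\le w$. Then $\hat\theta:=g+d$ satisfies \eqref{eq:parts} up to degree $k$.

Take $Q(s)=\sum_{l\le k}(\theta\cdot s)^l/l!$ and write $r_k(a):=e^a-\sum_{l\le k}a^l/l!$. We obtain
\begin{equation*}
Z(\theta)\big(\E_\theta[\hat\theta]-\theta\big)=\sum_y\big[\hat\theta(y)\,r_k\{\theta\cdot S(y)\}-\theta\,r_{k-1}\{\theta\cdot S(y)\}\big].
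\end{equation*}
Both remainders are at most $e^{2\gamma n}(2e\gamma n/k)^k$ in absolute value, and $Z(\theta)\ge2^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemma~\ref{lem:norming} with $L+1$ in place of $L$, and set $k:=\lfloor vn/(10C_*p\log n)\rfloor$. By \eqref{eq:markov} on the balls $B(S(y),1/n)$, condition \eqref{eq:dual} holds with $g=0$ and $w=2^{n+2}k^2ne^{v/10}$. The resulting estimator satisfies $\|\hat\theta\|^2\le pw^2\le e^v$, because $v\ge2n$. Since $k/n\ge cn^\varepsilon/\log n$, its bias is at most $e^{Cv}n^{-\varepsilon k/2}\le\exp(-cvn/p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

In a continuous exponential family with smooth base density $h$, the statistic $-\nabla\log h$ is unbiased for the natural parameter (Hudson, 1978). We apply this identity to a slightly smoothed base measure and remove the smoothing error with Lemma~\ref{lem:dual}. Set
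\begin{equation*}
\sigma:=n^{-21p},\qquad h(s):=\sum_y\varphi_\sigma\{s-S(y)\},
\end{equation*}
where $\varphi_\sigma$ is the density of $\sigma G$. By Assumption~\ref{as:C}, $p\log(n/\sigma)=o(n)$ and the last bound in \eqref{eq:design} is $Cn$.

Fix $\kappa\in(0,1]$ and let $\Theta':=B(0,\gamma+\kappa)$. Constants may now depend on $\kappa$, and for Theorem~\ref{thm:eff} we take $\kappa=1$. Apply Lemma~\ref{lem:fourier}(ii) with $r=0$ and $\tau=n/\sigma$. For $\theta\in\Theta'$ and $b>0$, at most $4n(\gamma+1)^2/b^2$ indices have $|\theta\cdot x_i|>b$. Taking $b$ large, we get
\begin{equation}\label{eq:sines}
\sum_i\omega_i(\theta)\sin^2(t\cdot x_i)\ge cn\min(1,\|t\|^2),\qquad\theta\in\Theta',\quad\frac1n\le\|t\|\le\frac n\sigma.
\end{equation}
In particular, the eigenvalues of $J(\theta)$ lie in $[cn,4n]$ on $\Theta'$.

Let $\Delta(s)$ be the distance from $s$ to $\mu(\Theta)$, and let $c_1>0$ be a small constant. If $\|s-\mu(\theta)\|\le4c_1n$ with $\theta\in\Theta$, the convex function $\theta'\mapsto\log Z(\theta')-\theta'\cdot s$ is larger on the boundary of $B(\theta,\kappa)$ than at $\theta$. Hence, whenever $\Delta(s)\le4c_1n$, the MLE $\tilde\theta(s):=\mu^{-1}(s)$ exists and lies in $\Theta'$. It is $(C/n)$-Lipschitz on this set. Define
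\begin{equation*}
\cB:=\{y:\Delta\{S(y)\}>c_1n\}.
\end{equation*}
Hoeffding's inequality on a $1/2$-net of the sphere gives $\sup_\Theta\Pr_\theta(\cB)\le e^{-c_2n}$ for some $c_2>0$.

Our first lemma is a saddlepoint approximation (Daniels, 1954). The range $p^2\ll n$ is the same as for high-dimensional Laplace expansions (Katsevich, 2024).

\begin{Lemma}\label{lem:local}
If $\Delta(s)\le4c_1n$, then $h(s)\ge n^{-p}$ and $\|\nabla\log h(s)+\tilde\theta(s)\|\le Cp/n$.
\end{Lemma}

\begin{proof}
Put $\theta:=\tilde\theta(s)$ and $J:=J(\theta)$. Under $\Pr_\theta$, let $\psi$ be the characteristic function of $S-s$, and let $f$ be the density of $S-s+\sigma G$. Completing the square gives, for all $s'$,
\begin{equation}\label{eq:tilt}
e^{\theta\cdot s'}h(s')=Z(\theta)e^{\sigma^2\|\theta\|^2/2}f(s'-s-\sigma^2\theta).
\end{equation}
We evaluate $f$ and $\nabla f$ at $-\sigma^2\theta$ by Fourier inversion, with integrand $\Psi(t):=\psi(t)\exp(-\sigma^2\|t\|^2/2+\mathrm{i}\sigma^2\theta\cdot t)$.

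Let $a_i:=t\cdot x_i$, let $\nu_i$ be the third central moment of $Y_i$, and put $\Phi(t):=\sum_i\nu_ia_i^3/6$. The $i$th factor of $\psi(t)$ differs from $\exp(-\omega_ia_i^2/2-\mathrm{i}\nu_ia_i^3/6)$ by at most $Ca_i^4$. Both have modulus at most $\exp(-\frac12\omega_i\sin^2a_i)$. Telescoping the product, and using $\sin^2a\ge a^2-a^4/3$ and \eqref{eq:design}, we get for $\|t\|\le n^{-1/4}$
\begin{equation*}
\big|\Psi(t)-e^{-t^TJt/2}\big|\le C\big\{n\|t\|^4+|\Phi(t)|+\sigma^2\big\}e^{-t^TJt/2}.
\end{equation*}
Let $\xi\sim\mathcal{N}(0,J^{-1})$. Then $\E(n\|\xi\|^4)^2\le C(p^2/n)^2$, and $\E(u\cdot\xi)^2\le C/n$ for unit $u$. The function $\Phi$ is odd, and $\|\nabla\Phi(t)\|\le Cn\|t\|^2$ by \eqref{eq:design}. The Gaussian Poincar\'e inequality therefore gives $\E\Phi(\xi)^2\le Cp^2/n$.

Let $V:=\int e^{-t^TJt/2}dt\ge n^{-p/2}$. By \eqref{eq:sines}, the product formula in \eqref{eq:cf}, and the Gaussian factor of $\Psi$ for $\|t\|>n/\sigma$,
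\begin{multline*}
\int_{\|t\|>n^{-1/4}}(1+\|t\|)\big\{|\Psi(t)|+e^{-t^TJt/2}\big\}dt\\
\le(C/n)^{p/2}e^{-c\sqrt n}+(Cn/\sigma)^{p+1}e^{-cn}\le n^{-2}V.
\end{multline*}
The Cauchy--Schwarz inequality and $\E(u\cdot\xi)=0$ now yield
\begin{equation*}
(2\pi)^pf(-\sigma^2\theta)=V\{1+\mathcal{O}(p/\sqrt n)\},\qquad(2\pi)^p|\partial_uf(-\sigma^2\theta)|\le CVp/n.
\end{equation*}
Both claims follow from \eqref{eq:tilt} at $s'=s$, since $Z(\theta)\ge e^{\theta\cdot s}$ for $s\in\cZ$.
\end{proof}

Call $y$ \emph{central} if $\Delta\{S(y)\}\le2c_1n$. Set
\begin{equation*}
n':=\lceil n\min(c_1/5,\,c_2/10,\,1/2)\rceil,\qquad k:=\lfloor n'^2/(C_*p\log n)\rfloor,
\end{equation*}
where $C_*$ is the constant of Lemma~\ref{lem:norming} for $\varepsilon=1/2$ and $L=2$.

\begin{Lemma}\label{lem:sampling}
With high probability, for every $Q$ of degree at most $k$, the numbers $N_y:=\sup_{B(S(y),1/n)}|Q|$ satisfy
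\begin{equation*}
\sum_{y\text{ central}}N_y\le n^{8p}\sum_y|Q\{S(y)\}|,\qquad\sum_{y\text{ not central}}N_y\le e^{2n'}\sum_{y\in\cB}|Q\{S(y)\}|.
\end{equation*}
\end{Lemma}

\begin{proof}
Let $A(s,r):=\#\{y:S(y)\in B(s,r)\}$. Suppose that $\Delta(s)\le3c_1n$ and $n^{-5}\le r\le1$. The definition of $h$ gives
\begin{equation*}
\int_{B(s,r/2)}h-2^n\Pr(\sigma\|G\|>r/2)\le A(s,r)\le2\int_{B(s,2)}h.
\end{equation*}
By Lemma~\ref{lem:local}, $h(s)\ge n^{-p}$ and $h\asymp h(s)$ on $B(s,2)$. The volume of $B(s,2)$ is bounded uniformly in $p$, and that of $B(s,r/2)$ is at least $(r/\sqrt p)^p$. Hence
\begin{equation}\label{eq:count}
n^{-7p}h(s)\le A(s,r)\le Ch(s).
\end{equation}
Let $y$ be central. By \eqref{eq:markov} and $k\le n^2$, the ball $B(S(y),1)$ contains a ball of radius $n^{-5}$ on which $|Q|\ge N_y/2$. By \eqref{eq:count},
\begin{equation*}
N_y\le\frac{Cn^{7p}}{h\{S(y)\}}\sum_{y':\,\|S(y')-S(y)\|\le1}|Q\{S(y')\}|.
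\end{equation*}
When we sum over central $y$, each $y'$ appears at most $Ch\{S(y')\}$ times, and each time $h\{S(y)\}\asymp h\{S(y')\}$. This proves the first inequality.

For the second, group the vectors $y$ according to their first $n-n'$ entries. Apply \eqref{eq:design} and Lemma~\ref{lem:norming} to the last $n'$ covariates. Within a group, $S$ varies by at most $4n'\le c_1n$, so a group with a member that is not central lies inside $\cB$. Moreover, $N_y$ is at most $2e^{n'}$ times the maximum of $|Q\{S(y')\}|$ over the group of $y$. Each group has $2^{n'}$ members, and $2(2e)^{n'}\le e^{2n'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Write $S_y:=S(y)$ and $S'_y:=S_y+\sigma G$, and define $g(y):=-\E\,\nabla\log h(S_y')$. Integration by parts gives
\begin{equation*}
\sum_y\E\,\partial_jQ(S'_y)=\int h\,\partial_jQ=-\int Q\,\partial_jh=-\sum_y\E\big[Q(S'_y)\,\partial_j\log h(S_y')\big].
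\end{equation*}
The sum on the left of \eqref{eq:dual} therefore equals
\begin{equation}\label{eq:error}
\sum_y\E\Big[\partial_jQ(S_y)-\partial_jQ(S_y')-\{Q(S'_y)-Q(S_y)\}\,\partial_j\log h(S'_y)\Big].
\end{equation}
By \eqref{eq:markov} on $B(S_y,1/n)$, every directional derivative of $Q$ of order $l$ at $S_y$ is at most $(2n^5)^lN_y$. Summing the Taylor series, we get
\begin{equation*}
|Q(S'_y)-Q(S_y)|\le N_yH,\qquad|\partial_jQ(S_y')-\partial_jQ(S_y)|\le2n^5N_yH,
\end{equation*}
where $H:=\exp(2n^5\sigma\|G\|)-1$ satisfies $(\E H^2)^{1/2}\le n^6\sigma$.

Since $h$ is a Gaussian mixture, $\|\nabla\log h(s)\|\le(\|s\|+2n)/\sigma^2$ for all $s$. Thus $\nabla\log h(S_y')$ has $L^2$ norm at most $5n/\sigma^2$ for every $y$. For central $y$, Lemma~\ref{lem:local} applies to $S_y'$ unless $\sigma\|G\|>1$, an event of probability at most $\exp\{-1/(5\sigma^2)\}$. For such $y$, the $L^2$ norm is therefore at most $C$, and $\|g(y)-\tilde\theta(S_y)\|\le Cp/n$.

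It follows that the term of \eqref{eq:error} indexed by $y$ is at most $n^{12}\sigma N_y$ in absolute value if $y$ is central, and at most $n^{12}\sigma^{-1}N_y$ otherwise. By Lemma~\ref{lem:sampling} and $n^{12+8p}\sigma\le1/n$, condition \eqref{eq:dual} holds with
\begin{equation*}
w(y):=n^{-1}+n^{12}\sigma^{-1}e^{2n'}\,\mathbf{1}\{y\in\cB\}.
\end{equation*}
As $\log(1/\sigma)=o(n)$, the estimator of Lemma~\ref{lem:dual} satisfies
\begin{equation}\label{eq:shape}
\|\hat\theta-\tilde\theta(S)\|\le Cp/n\ \text{ outside }\cB,\qquad\|\hat\theta\|\le e^{c_2n/3}\ \text{ everywhere}.
\end{equation}
Since $k\asymp n^2/(p\log n)$ and $k/n\ge n^{1/3}$, its bias is at most $e^{Cn}n^{-k/4}\le\exp(-cn^2/p)$.

It remains to prove \eqref{eq:linear}. Let $\theta\in\Theta$. Outside $\cB$, we have $\|\tilde\theta(S)-\theta\|\le C\|S-\mu(\theta)\|/n$. By \eqref{eq:design}, $J$ is $Cn$-Lipschitz in operator norm. Expanding $S=\mu\{\tilde\theta(S)\}$ around $\theta$ thus gives
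\begin{equation*}
\big\|\tilde\theta(S)-\theta-J(\theta)^{-1}\{S-\mu(\theta)\}\big\|\le C\|S-\mu(\theta)\|^2/n^2.
\end{equation*}
Moreover, $\E_\theta\|S-\mu(\theta)\|^4\le C(np)^2$. By \eqref{eq:shape}, the set $\cB$ contributes at most $Ce^{-c_2n/3}$ to the left side of \eqref{eq:linear}, which is therefore proved.

The last assertion follows because $p/n=o(n^{-1/2})$ and $u^TJ(\theta)^{-1}u\ge1/(4n)$, while the fourth moment bound in \eqref{eq:design} gives Lyapunov's condition for the linear term.
\end{proof}

\section{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}

\begin{proof}
Let $f(z):=F(z,0,\dots,0)$ on $I:=[0,M+1]$, with $F$ as in \eqref{eq:F}. Since $|\hat\theta_1|\le M$ and $Z\ge1$, we have $|f(M+1)|\ge1$. Apply \eqref{eq:remez} with $E=[0,\gamma]$ and $D=bn$. Its last term is at most $e^{Cn}(C/b)^{bn}$, which is below $1/2$ for a large constant $b$. Hence $\sup_E|f|\ge e^{-Cn}$. Dividing by $Z\le e^{Cn}$ gives the lower bound.

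For the upper bound, take $\kappa=\min\{1,(M-\gamma)/2\}$ in Appendix~\ref{app:eff} and redefine the estimator to be $0$ on $\cB$. By \eqref{eq:shape}, it then takes values in $B(0,M)$, and its expectation changes by at most $e^{-2c_2n/3}$. The proof of \eqref{eq:linear} is unchanged.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barankin, E.~W. (1949), `Locally best unbiased estimates', \emph{Ann. Math. Statist.} \textbf{20}, 477--501.

Becchetti, L., da Cunha, A., Clementi, A., d'Amore, F., Lesfari, H., Natale, E. and Trevisan, L. (2022), `On the multidimensional random subset sum problem', arXiv:2207.13944.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026), `Approximate operator inversion for average effects in nonlinear panel models', arXiv:2605.05037.

Brudnyi, Yu.~A. and Ganzburg, M.~I. (1973), `On an extremal problem for polynomials in $n$ variables', \emph{Math. USSR Izv.} \textbf{7}, 345--356.

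Chang, W. and Kuchibhotla, A.~K. (2026), `Sharp debiasing for smooth functional estimation in Banach spaces', arXiv:2604.01470.

Daniels, H.~E. (1954), `Saddlepoint approximations in statistics', \emph{Ann. Math. Statist.} \textbf{25}, 631--650.

Derumigny, A. and Schmidt-Hieber, J. (2023), `On lower bounds for the bias-variance trade-off', \emph{Ann. Statist.} \textbf{51}, 1510--1533.

Doss, H. and Sethuraman, J. (1989), `The price of bias reduction when there is no unbiased estimate', \emph{Ann. Statist.} \textbf{17}, 440--442.

Firth, D. (1993), `Bias reduction of maximum likelihood estimates', \emph{Biometrika} \textbf{80}, 27--38.

Gordon, Y. (1985), `Some inequalities for Gaussian processes and applications', \emph{Israel J. Math.} \textbf{50}, 265--289.

Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2020), `Asymptotically optimal bias reduction for parametric models', arXiv:2002.08757.

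He, X. and Shao, Q.-M. (2000), `On parameters of increasing dimensions', \emph{J. Multivariate Anal.} \textbf{73}, 120--135.

Hoberg, R. and Rothvoss, T. (2019), `A Fourier-analytic approach for the discrepancy of random set systems', \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}.

Hudson, H.~M. (1978), `A natural identity for exponential families with applications in multiparameter estimation', \emph{Ann. Statist.} \textbf{6}, 473--484.

Jiao, J. and Han, Y. (2020), `Bias correction with jackknife, bootstrap, and Taylor series', \emph{IEEE Trans. Inform. Theory} \textbf{66}, 4392--4418.

Katsevich, A. (2024), `The Laplace asymptotic expansion in high dimensions', arXiv preprint.

Koltchinskii, V. (2022), `Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation', \emph{Ann. Statist.} \textbf{50}, 2386--2415.

Kosmidis, I. and Firth, D. (2009), `Bias reduction in exponential family nonlinear models', \emph{Biometrika} \textbf{96}, 793--804.

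Kuk, A.~Y.~C. (1995), `Asymptotically unbiased estimation in generalized linear models with random effects', \emph{J. R. Stat. Soc. B} \textbf{57}, 395--407.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M.~J. (2024), `When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators', arXiv:2411.02909.

Liu, R.~C. and Brown, L.~D. (1993), `Nonexistence of informative unbiased estimators in singular problems', \emph{Ann. Statist.} \textbf{21}, 1--13.

Lueker, G.~S. (1998), `Exponentially small bounds on the expected optimum of the partition and subset sum problems', \emph{Random Structures Algorithms} \textbf{12}, 51--62.

Turner, P., Meka, R. and Rigollet, P. (2020), `Balancing Gaussian vectors in high dimension', \emph{Proc. Conference on Learning Theory}, arXiv:1910.13972.

Wilhelmsen, D.~R. (1974), `A Markov inequality in several dimensions', \emph{J. Approx. Theory} \textbf{11}, 216--220.

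Wu, Y. and Yang, P. (2019), `Chebyshev polynomials, moment matching, and optimal estimation of the unseen', \emph{Ann. Statist.} \textbf{47}, 857--883.

Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P. and Guerrier, S. (2022), `Just identified indirect inference estimator: accurate inference through bias correction', arXiv:2204.07907.

\endgroup
\end{document}
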